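\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\chr}{char}
\DeclareMathOperator{\sbr}{sbr}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\diag}{diag}

\title{Size Bounds for Symmetric Bessmertny{\u\i} Realizations and the Cost of Field Descent in Characteristic 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Symmetric Bessmertny{\u\i} Realization Theorem describes the rational matrices that are Schur complements of symmetric linear pencils, and Sinha Babu and Welters showed that this property descends along field extensions. We give quantitative forms of both results. Over any field, a realizable $k\times k$ matrix in $n$ variables, with common denominator of degree at most $d$ and numerators of degree at most $d+1$, has a symmetric realization of size $k\binom{n+d}{n}$. For all $n,k,d$, this bound is attained exactly over sufficiently imperfect fields of characteristic $2$. A symmetric realization of size $m$ over an extension field yields one of size $k\binom{n+m-k}{n}$ over the ground field. For $k=1$ and sufficiently imperfect ground fields of characteristic $2$ this is also exact, so descent can force an exponential increase in size. For fixed $n\geq2$ we determine the worst-case size over each field, up to factors depending only on $n$. Finally, for scalar functions in characteristic $2$ and fixed $n\ge 2$, we prove that symmetry costs a bounded factor in size if and only if the field has finite degree over its subfield of squares.
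\end{abstract}

{\small\textit{MSC2020:} Primary 15A54; Secondary 15A22, 12F15, 93B15, 93B20, 68Q17}

\section{Introduction}
Throughout, $\FF$ is a field, $z=(z_1,\ldots,z_n)$ is a tuple of $n\geq1$ indeterminates, and $z_0=1$. We write $\cL$ for the space of polynomials in $\FF[z]$ of degree at most one. The degree of a polynomial matrix is the largest total degree of its entries. When $\chr(\FF)=2$, we let $\FF^{(2)}=\{c^2:c\in\FF\}$ and $\FF(z^2)=\FF(z_1^2,\ldots,z_n^2)$, and we put
\[
\iota=[\FF:\FF^{(2)}]\in\{1,2,4,\ldots,\infty\},\qquad
\cV=\sum_{i=0}^n z_i\FF(z^2).
\]
Thus $\iota=1$ for a perfect field and $\iota=2^r$ for $\FF_2(t_1,\ldots,t_r)$. When $\chr(\FF)\neq2$, we put $\iota=1$.

\begin{definition}\label{def:BR}
A \textbf{Bessmertny{\u\i} realization (BR) of size $m$} of $F\in\FF(z)^{k\times k}$ is a pencil $A=[A_{ij}]_{i,j=1,2}\in\cL^{m\times m}$ with $\det A_{22}\neq0$ and
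\[
F=A/A_{22}:=A_{11}-A_{12}A_{22}^{-1}A_{21}.
\]
We allow $m=k$, in which case $F=A$. The realization is \textbf{symmetric (an SBR)} if $A^T=A$. The least size of a BR of $F$ is denoted by $\br_\FF(F)$ and that of an SBR by $\sbr_\FF(F)$, with $\sbr_\FF(F)=\infty$ if there is no SBR.
\end{definition}

A direct sum with an identity matrix turns a realization into one of any larger size.

Realizations over $\mathbb{R}$ and $\mathbb{C}$ go back to Bessmertny{\u\i} \cite{Bes02}; see also \cite{SW21}. For arbitrary fields the following is known. Part (i) is due to Elsinger, Orzel, and Welters \cite{EOW26}. Sinha Babu and Welters \cite{SBW26} reproved it using derivations, expressed it in terms of $\cV$, and deduced part (ii).

\begin{theorem}[\cite{EOW26,SBW26}]\label{thm:known}
Let $F\in\FF(z)^{k\times k}$.
\begin{itemize}
\item[(i)] $F$ has an SBR if and only if $F^T=F$ and, in case $\chr(\FF)=2$, all diagonal entries of $F$ belong to $\cV$.
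\item[(ii)] Let $\KK$ be an extension field of $\FF$ and $w=(z_1,\ldots,z_{n'})$ with $n'\geq n$. If $F$ has an SBR over $\KK(w)$, then it has one over $\FF(z)$.
\end{itemize}
\end{theorem}

Neither part controls the size of the realization, and the construction of small realizations is a recognized problem in several variables (see \cite{SW21}). Our aim is to strengthen both parts by bounds on the size and to find out when these bounds are attained. The first result contains Theorem \ref{thm:known}(i), and its proof does not use that theorem.

\begin{theorem}\label{thm:main}
Let $\FF$ be any field and $d_1,\ldots,d_k\geq0$ be integers. Let $F=PQ^{-1}$, where $P,Q\in\FF[z]^{k\times k}$, $\det Q\neq0$, and the $j$th columns of $Q$ and $P$ have degrees at most $d_j$ and $d_j+1$, respectively. The following are equivalent:
\begin{itemize}
\item[(a)] $F$ has an SBR.
\item[(b)] $F^T=F$ and, in case $\chr(\FF)=2$, all diagonal entries of $F$ belong to $\cV$.
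\item[(c)] $Q^TP$ is symmetric and, in case $\chr(\FF)=2$, each monomial occurring in a diagonal entry of $Q^TP$ has at most one odd exponent.
\item[(d)] $\displaystyle \sbr_\FF(F)\leq\sum_{j=1}^k\binom{n+d_j}{n}$.
\end{itemize}
\end{theorem}

A pencil of size $m$ has about $nm^2/2$ coefficients, so one might expect (d) to be far from optimal when $n\geq2$ and the degrees are large. In characteristic $2$, however, there is no choice of the parameters for which it can be lowered even by one.

\begin{theorem}\label{thm:sharp}
Let $d_1,\ldots,d_k\geq0$ and $d=\max_jd_j$. Suppose that $\chr(\FF)=2$ and $\iota\geq k2^{nd}$. Then there is a matrix $F=PQ^{-1}$ as in Theorem \ref{thm:main} such that
\[
\sbr_\FF(F)=\sum_{j=1}^k\binom{n+d_j}{n},\qquad
\sbr_\KK(F)\leq\sum_{j=1}^k(d_j+1),
\]
where $\KK$ is a finite purely inseparable extension of $\FF$.
\end{theorem}

The examples are explicit. For $k=1$ one can take
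\[
F=\frac{g_dg_{d-2}\cdots}{g_{d-1}g_{d-3}\cdots},\qquad g_s=1+t_{s1}z_1^2+\cdots+t_{sn}z_n^2,
\]
over the field of rational functions in the $t_{si}$ with coefficients in $\FF_2$. When $d=n$, this function has an SBR of size $n+1$ once the square roots of the $t_{si}$ are adjoined, while its least size over the ground field is $\binom{2n}{n}$.

As a first application we obtain a quantitative form of Theorem \ref{thm:known}(ii).

\begin{theorem}\label{thm:descent}
Let $m\geq k$.
\begin{itemize}
\item[(i)] Let $\KK/\FF$ be any field extension and $w=(z_1,\ldots,z_{n'})$ with $n'\geq n$. If $F\in\FF(z)^{k\times k}$ has an SBR of size $m$ over $\KK(w)$, then
\[
\sbr_\FF(F)\leq k\binom{n+m-k}{n}.
\]
\item[(ii)] If $\chr(\FF)=2$ and $\iota\geq k2^{n(m-k)}$, then there are $\KK$ and $F$ as in (i), with $n'=n$, for which $\sbr_\FF(F)=\binom{n+m-k}{n}+k-1$.
\end{itemize}
\end{theorem}

Over the fields in (ii), this gives the exact worst-case cost of descent for scalar functions. For $k>1$ it determines that cost only within a factor of $k$.

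Next we ask what happens over a given field. Let $\sigma_\FF(n,k,d)$ be the maximum of $\sbr_\FF(P/q)$ over all $P\in\FF[z]^{k\times k}$ and $0\neq q\in\FF[z]$ such that $\deg P\leq d+1$, $\deg q\leq d$, and $P/q$ has an SBR.

\begin{theorem}\label{thm:order}
For each $n\geq2$ there are constants $c_n,C_n>0$ such that, for every field $\FF$ and all $k\geq1$, $d\geq0$,
\[
c_n\leq\frac{\sigma_\FF(n,k,d)}{\sqrt{kN\bigl(k+\min\{\iota,kN\}\bigr)}}\leq C_n,
\qquad\text{where }N=\binom{n+d}{n}.
\]
\end{theorem}

So for fixed $n\geq 2$ the worst case has order $k\sqrt N$ if $\FF$ is perfect or $\chr(\FF)\neq2$, and it rises to $kN$ as $\iota$ grows. In particular, Theorem \ref{thm:sharp} needs a hypothesis on $\iota$.

Our last application concerns the cost of symmetry. If $\chr(\FF)\neq2$ and $F^T=F$, then $\sbr_\FF(F)\leq2\br_\FF(F)-k$ by \cite[Lemmas 2.1 and 2.3]{EOW26}. This fails in characteristic $2$ even for functions that have an SBR.

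\begin{theorem}\label{thm:symmetry}
Suppose that $\chr(\FF)=2$.
\begin{itemize}
\item[(i)] If $\iota<\infty$, then $\sbr_\FF(f)\leq2^{n+1}\iota\,(\br_\FF(f)+1)$ for every $f\in\cV$.
\item[(ii)] If $\iota=\infty$, then for each $d\geq1$ there is a polynomial $f\in\cV$ with $\br_\FF(f)\leq(n+1)d$ and $\sbr_\FF(f)\geq\binom{n+d}{n}$.
\item[(iii)] If $\iota\geq2^n$, then there is a polynomial $f\in\cV$ with $\br_\FF(f)\leq2n$ and $\sbr_\FF(f)\geq2^n$.
\end{itemize}
In particular, for fixed $n\geq2$, the ratio $\sbr_\FF/\br_\FF$ is bounded on $\cV$ if and only if $\iota<\infty$.
\end{theorem}

\begin{remark}
The papers \cite{EOW26,SBW26} also treat homogeneous SBRs (hSBRs), whose pencils have no constant term. Let $\widehat F(x_0,\ldots,x_n)$ be homogeneous of degree one. Then $\sum_{i=0}^nx_iA_i$ is an hSBR of $\widehat F$ if and only if $\sum_{i=0}^nz_iA_i$ is an SBR of $\widehat F(1,z)$ (cf.\ \cite[Lemma 2.8]{EOW26}). This correspondence preserves size, so our results apply to hSBRs in $n+1$ variables as well.
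\end{remark}

Several ingredients of the proofs have precedents. Theorem \ref{thm:main} rests on the identity \eqref{eq:polar} below. For real coefficients and a scalar denominator, such an identity is due to Bessmertny{\u\i} \cite{Bes02,Bes21}, and we claim no novelty for the bound (d) in that case. His construction divides by $2$. Lemma \ref{lem:split} shows that in characteristic $2$ the parity condition in (c) is the only obstruction. In one variable the identity is a form of the Bezoutian \cite{AJ76}, and it is closely related to the double ansatz pencils of \cite{MMMM06,NNT17}.

Upper bounds on size are also known for symmetric determinantal representations outside characteristic $2$ \cite{GKKP11,Qua12}; for their existence in characteristic $2$, see \cite{GMT13}. Boralevi et al.\ \cite{BDD17} found the order $d^{n/2}$ for uniform determinantal representations, and the upper bound in Theorem \ref{thm:order} adapts their construction. Theorem \ref{thm:symmetry}(i) uses a decomposition like the one with which Andrews \cite{And20} takes $p$th roots of circuits. The new source of lower bounds, which accounts for the dependence on $\iota$, is Proposition \ref{prop:lower}.

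The paper proceeds as follows. Secs.\ \ref{sec:schur} and \ref{sec:squares} contain the tools we need on Schur complements and on squares in characteristic $2$. Theorems \ref{thm:main}--\ref{thm:symmetry} are then proved, in order, in Secs.\ \ref{sec:main}--\ref{sec:symmetry}. Two lemmas used only for Theorem \ref{thm:order} are placed in an appendix.

\section{Schur Complements and Linear Systems}\label{sec:schur}
If $A$ is a BR of $F$, then
\begin{equation}\label{eq:state}
AX_A=\begin{bmatrix}F\\0\end{bmatrix}
\quad\text{and}\quad F=X_A^TAX_A,
\qquad\text{where }X_A=\begin{bmatrix}I_k\\-A_{22}^{-1}A_{21}\end{bmatrix}.
\end{equation}
We begin with a converse that requires no invertibility assumption.

\begin{lemma}\label{lem:system}
Let $A\in\cL^{m\times m}$ be symmetric, $E\in\FF^{k\times m}$, $X\in\FF(z)^{m\times k}$, and $F\in\FF(z)^{k\times k}$. If
\[
EX=I_k,\qquad AX=E^TF,
\]
then $\sbr_\FF(F)\leq m$.
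\end{lemma}
\begin{proof}
As $E$ has rank $k$, there is an invertible $T\in\FF^{m\times m}$ with $ET=[I_k\ \ 0]$. Replacing $(A,E,X)$ by $(T^TAT,ET,T^{-1}X)$, we may assume that $E=[I_k\ \ 0]$. The upper block of $X$ is then $I_k$, and its lower block $Y$ satisfies
\[
F=A_{11}+A_{12}Y,\qquad A_{21}=-DY,\qquad\text{where }D=A_{22}.
\]
By symmetry of $A$, it follows that $F=A_{11}-Y^TDY$. If $D=0$ we are done.

Otherwise, let $J$ index a maximal set of columns of $D$ that are linearly independent over $\FF(z)$. Then $D=D_{*J}S$ for some matrix $S$ over $\FF(z)$. Hence $D_{J*}=D_{JJ}S$ and $D=D^T=S^TD_{J*}=S^TD_{JJ}S$. Since $D$ has rank $|J|$, the matrix $D_{JJ}$ is invertible. Let $B$ consist of the rows of $A_{21}$ indexed by $J$. Then $B=-D_{JJ}SY$, so $B^TD_{JJ}^{-1}B=Y^TDY$. Therefore the principal submatrix
$\left[\begin{smallmatrix}A_{11}&B^T\\B&D_{JJ}\end{smallmatrix}\right]$
of $A$ is an SBR of $F$.
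\end{proof}

The next lemma is a Lagrange multiplier variant of the symmetrization in \cite[Lemma 2.3]{EOW26}.

\begin{lemma}\label{lem:double}
Let $X\in\FF(z)^{\mu\times k}$. Suppose that $EX=I_k$ for some $E\in\FF^{k\times\mu}$, and that $LX=0$ for some $L\in\cL^{(\mu-k)\times\mu}$ of rank $\mu-k$ over $\FF(z)$. Then $\sbr_\FF(X^TMX)\leq2\mu-k$ for every symmetric $M\in\cL^{\mu\times\mu}$.
\end{lemma}
\begin{proof}
Put $F=X^TMX$. Since $X$ has rank $k$, the kernel of $X^T$ is the column space of $L^T$. Now $X^T(E^TF-MX)=0$, so $E^TF-MX=L^TZ$ for some $Z$ over $\FF(z)$. Thus
\[
\begin{bmatrix}M&L^T\\L&0\end{bmatrix}\begin{bmatrix}X\\Z\end{bmatrix}
=\begin{bmatrix}E^T\\0\end{bmatrix}F,
\]
and Lemma \ref{lem:system} applies with $[E\ \ 0]$ in place of $E$.
\end{proof}

\begin{definition}
A matrix $U\in\FF[z]^{\mu\times k}$ is a \textbf{chain of length $\mu$} if its first $k$ rows form $I_k$ and every later row is a linear combination, with coefficients in $\cL$, of the rows above it.
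\end{definition}

\begin{lemma}\label{lem:chain}
Let $U$ be a chain of length $\mu$. Then $LU=0$ for some $L\in\cL^{(\mu-k)\times\mu}$ of rank $\mu-k$. Moreover, $\br_\FF(BU)\leq\mu$ for every $B\in\cL^{k\times\mu}$.
\end{lemma}
\begin{proof}
The relations defining the later rows give a matrix $L=[L_1\ \ L_2]$ with $LU=0$ and $L_2$ lower unitriangular. The lower block of $U$ is then $-L_2^{-1}L_1$, so the Schur complement of $L_2$ in $\left[\begin{smallmatrix}B\\L\end{smallmatrix}\right]$ is $BU$.
\end{proof}

\section{Squares in Characteristic 2}\label{sec:squares}
In this section $\chr(\FF)=2$. If $S$ is a symmetric matrix and $v$ is a column, then the off-diagonal terms of $v^TSv$ cancel in pairs, so
\begin{equation}\label{eq:diag}
v^TSv=\sum_lS_{ll}v_l^2.
\end{equation}
This familiar fact also underlies the argument in \cite{SBW26}. The next two lemmas are standard, and we include their short proofs.

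\begin{lemma}\label{lem:squares}
Let $(\theta_a)$ be a basis of $\FF$ over $\FF^{(2)}$. Every $h\in\FF(z)$ is uniquely a finite sum
\[
h=\sum_a\sum_{\gamma\in\{0,1\}^n}\theta_az^\gamma h_{a\gamma}^2,\qquad h_{a\gamma}\in\FF(z).
\]
Moreover, $h\in\cV$ if and only if $h_{a\gamma}=0$ whenever $|\gamma|\geq2$. If $h$ is a polynomial, then each $h_{a\gamma}$ is a polynomial of degree at most $\frac12\deg h$, and $h\in\cV$ if and only if each monomial of $h$ has at most one odd exponent.
\end{lemma}
\begin{proof}
Each monomial is uniquely of the form $z^\gamma z^{2\alpha}$, and each scalar is uniquely of the form $\sum_a\theta_ac_a^2$. As squaring is additive, every polynomial has a unique expansion with polynomial $h_{a\gamma}$, and these satisfy the degree bound. Existence and uniqueness over $\FF(z)$ follow on multiplying by the square of a common denominator.

Suppose that $h=\sum_{i=0}^nz_ir_i$ with $r_i\in\FF(z^2)$, and let $q\in\FF[z_1^2,\ldots,z_n^2]$ be a common denominator of the $r_i$. Each monomial of the polynomial $q^2h$ has at most one odd exponent, so $qh_{a\gamma}=0$ for $|\gamma|\geq2$. The converse holds because $\theta_ah_{a\gamma}^2\in\FF(z^2)$. The last assertion now follows from uniqueness.
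\end{proof}

\begin{lemma}\label{lem:independent}
If $\iota\geq k2^r$, then there are $t_1,\ldots,t_r\in\FF$ and $\tau_1=1,\tau_2,\ldots,\tau_k\in\FF$ such that the $k2^r$ products $\tau_jt^\gamma$, $\gamma\in\{0,1\}^r$, are linearly independent over $\FF^{(2)}$.
\end{lemma}
\begin{proof}
Choose successively $t_i\notin\FF^{(2)}(t_1,\ldots,t_{i-1})$. Each choice doubles the degree over $\FF^{(2)}$, because $t_i^2\in\FF^{(2)}$. Thus $r$ choices are possible, and the $t^\gamma$ form a basis of $\mathbb{E}=\FF^{(2)}(t_1,\ldots,t_r)$ over $\FF^{(2)}$. Since $[\FF:\mathbb{E}]\geq k$, the $\tau_j$ can be chosen linearly independent over $\mathbb{E}$.
\end{proof}

We now come to the lower bound. It says that if the diagonal of $F$ is a sum of squares with independent weights, then every SBR of $F$ must produce all the functions being squared.

\begin{proposition}\label{prop:lower}
Let $\lambda_1,\ldots,\lambda_r\in\cL$ be linearly independent over $\FF^{(2)}$. Let $C\in\FF(z)^{r\times k}$ and $F\in\FF(z)^{k\times k}$ satisfy
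\[
F_{jj}=\sum_{a=1}^r\lambda_aC_{aj}^2,\qquad j=1,\ldots,k.
\]
If $A$ is an SBR of $F$ of size $m$, then $C=BX_A$ for some $B\in\FF^{r\times m}$. Consequently, $\sbr_\FF(F)$ is at least the dimension of the $\FF$-linear span of the rows of $C$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:squares}, the basis $(\theta_az_i)_{a,\,0\leq i\leq n}$ of $\cL$ over $\FF^{(2)}$ remains linearly independent over the field of squares of $\FF(z)$. The same is therefore true of every basis of $\cL$ over $\FF^{(2)}$. Extend $\lambda_1,\ldots,\lambda_r$ to such a basis $(\lambda_a)$, and write the $l$th diagonal entry of $A$ as a finite sum $\sum_a\lambda_ab_{al}^2$ with $b_{al}\in\FF$. By \eqref{eq:state} and \eqref{eq:diag},
\[
F_{jj}=\sum_{l=1}^m\sum_a\lambda_ab_{al}^2(X_A)_{lj}^2
=\sum_a\lambda_a\Bigl(\sum_{l=1}^mb_{al}(X_A)_{lj}\Bigr)^2.
\]
We compare coefficients of $\lambda_a$. Since squaring is injective, we get $C_{aj}=\sum_lb_{al}(X_A)_{lj}$ for $a=1,\ldots,r$ and all $j$.
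\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Here $\FF$ is arbitrary. Let $x=(x_0,\ldots,x_n)$ and $y=(y_0,\ldots,y_n)$ be indeterminates, and let $\cP_{a,b}\subseteq\FF[x,y]$ be the space of polynomials that are homogeneous of degree $a$ in $x$ and of degree $b$ in $y$.

\begin{lemma}\label{lem:split}
Let $a,b\geq0$.
\begin{itemize}
\item[(i)] Let $G\in\cP_{a,b+1}$ and $G'\in\cP_{a+1,b}$ satisfy $G(x,x)=G'(x,x)$. Then there are $H_0,\ldots,H_n\in\cP_{a,b}$ with $\sum_iy_iH_i=G$ and $\sum_ix_iH_i=G'$.
\item[(ii)] Let $G\in\cP_{a,a+1}$. If $\chr(\FF)=2$, assume that each monomial of $G(x,x)$ has exactly one odd exponent. Then there are $H_0,\ldots,H_n\in\cP_{a,a}$ with $\sum_iy_iH_i=G$ and $H_i(x,y)=H_i(y,x)$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
We first claim that, in each bidegree, the kernel of the substitution $y=x$ is spanned by the binomials
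\begin{equation}\label{eq:exchange}
(x_iy_j-x_jy_i)x^\alpha y^\beta
\end{equation}
of that bidegree. The kernel is spanned by differences $x^\gamma y^\delta-x^{\gamma'}y^{\delta'}$ with $\gamma+\delta=\gamma'+\delta'$ and $|\gamma|=|\gamma'|$. If $\gamma\neq\gamma'$, pick $i,j$ with $\gamma_i>\gamma_i'$ and $\gamma_j<\gamma_j'$. Then $x_iy_j$ divides $x^\gamma y^\delta$, and replacing this factor by $x_jy_i$ decreases $\sum_l|\gamma_l-\gamma_l'|$. The claim follows by induction.

(i): Choose any $H_i\in\cP_{a,b}$ with $\sum_iy_iH_i=G$. Then $G'-\sum_ix_iH_i$ vanishes at $y=x$, so it is a linear combination of binomials \eqref{eq:exchange}. Adding $cy_jx^\alpha y^\beta$ to $H_i$ and $-cy_ix^\alpha y^\beta$ to $H_j$ leaves $\sum_ly_lH_l$ unchanged and adds $c$ times \eqref{eq:exchange} to $\sum_lx_lH_l$. Finitely many such corrections prove (i).

(ii): Let $\mathcal M$ be the space of all sums $\sum_iy_iH_i$ with $H_i\in\cP_{a,a}$ and $H_i(x,y)=H_i(y,x)$. If $|\alpha|=a-1$ and $|\beta|=a$, then \eqref{eq:exchange} equals
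\[
y_j\bigl(x_ix^\alpha y^\beta+x^\beta y_iy^\alpha\bigr)
-y_i\bigl(x_jx^\alpha y^\beta+x^\beta y_jy^\alpha\bigr)\in\mathcal M.
\]
Thus $\mathcal M$ contains every element of $\cP_{a,a+1}$ that vanishes at $y=x$, and it suffices to find an element of $\mathcal M$ that agrees with $G$ at $y=x$. For $|\alpha|=|\beta|=a$, the space $\mathcal M$ contains $y_i(x^\alpha y^\beta+x^\beta y^\alpha)$ and $y_ix^\alpha y^\alpha$. At $y=x$ these become $2x_ix^{\alpha+\beta}$ and $x_ix^{2\alpha}$. If $\chr(\FF)\neq2$, the former span all forms of degree $2a+1$. If $\chr(\FF)=2$, the span of the latter contains $G(x,x)$ by assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The implication (d)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(b)$\Rightarrow$(c): We have $F=X_A^TAX_A$ and $Q^TP=Q^TFQ$, so symmetry passes from $A$ to $F$ and from $F$ to $Q^TP$. In characteristic $2$, the space $\cV$ contains $\cL$ and is stable under multiplication by squares. By \eqref{eq:diag}, the property of having all diagonal entries in $\cV$ passes along in the same way. Lemma \ref{lem:squares} then gives the condition on monomials in (c).

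(c)$\Rightarrow$(d): Homogenize the $j$th columns of $Q$ and $P$ in degrees $d_j$ and $d_j+1$, respectively. This gives $\widehat Q(x)$ and $\widehat P(x)$ with $\widehat Q(1,z)=Q$ and $\widehat P(1,z)=P$. Put
\[
G(x,y)=\widehat Q(x)^T\widehat P(y),\qquad\text{so that }G_{jl}\in\cP_{d_j,d_l+1}.
\]
The form $G_{jl}(x,x)$ is the homogenization of $(Q^TP)_{jl}$ in degree $d_j+d_l+1$. Hence $G_{jl}(x,x)=G_{lj}(x,x)$ by (c). In characteristic $2$, a monomial of $G_{jj}(x,x)$ has odd degree, and at most one of $x_1,\ldots,x_n$ occurs in it to an odd power. It therefore has exactly one odd exponent.

We now define $k\times k$ matrices $H_0,\ldots,H_n$. Their $(j,j)$ entries are given by Lemma \ref{lem:split}(ii) applied to $G_{jj}$. For $j<l$, Lemma \ref{lem:split}(i) gives entries $(H_i)_{jl}\in\cP_{d_j,d_l}$ with
\[
\sum_iy_i(H_i)_{jl}(x,y)=G_{jl}(x,y),\qquad
\sum_ix_i(H_i)_{jl}(x,y)=G_{lj}(y,x),
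\]
and we set $(H_i)_{lj}(x,y)=(H_i)_{jl}(y,x)$. Interchanging $x$ and $y$ in the second equation, we see that
\[
\sum_iy_iH_i=G,\qquad H_i(x,y)^T=H_i(y,x).
\]

Let $v_j(x)$ be the column of all monomials of degree $d_j$ in $x$, and let $V(x)$ be the block diagonal matrix with blocks $v_1(x),\ldots,v_k(x)$. It has $k$ columns and $m=\sum_j\binom{n+d_j}{n}$ rows. There are unique $A_i\in\FF^{m\times m}$ and $E\in\FF^{k\times m}$ with
\[
H_i(x,y)=V(x)^TA_iV(y),\qquad\widehat Q(x)=EV(x).
\]
Uniqueness implies that $A_i^T=A_i$. We have arrived at
\begin{equation}\label{eq:polar}
V(x)^T\Bigl(\sum_{i=0}^ny_iA_i\Bigr)V(y)=\widehat Q(x)^T\widehat P(y)=V(x)^TE^T\widehat P(y).
\end{equation}
Comparing coefficients of the monomials in $x$, row by row, yields
\[
\Bigl(\sum_iy_iA_i\Bigr)V(y)=E^T\widehat P(y).
\]
Finally, put $A=\sum_{i=0}^nz_iA_i$ and $X=V(1,z)Q^{-1}$. Then $EX=I_k$ and $AX=E^TF$, so $\sbr_\FF(F)\leq m$ by Lemma \ref{lem:system}.
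\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}
Apply Lemma \ref{lem:independent} with $r=nd$, and label the resulting elements $\tau_j$ and $t_{si}$, where $1\leq s\leq d$ and $1\leq i\leq n$. Set $t_{s0}=1$ and $g_s=\sum_{i=0}^nt_{si}z_i^2$. Then
\begin{equation}\label{eq:product}
g_1\cdots g_s=\sum_{i_1,\ldots,i_s=0}^nt_{1i_1}\cdots t_{si_s}\,(z_{i_1}\cdots z_{i_s})^2.
\end{equation}
Define $p_0=q_0=1$ and
\[
p_s=g_sq_{s-1},\qquad q_s=p_{s-1}\qquad(1\leq s\leq d).
\]
By induction, $\deg q_s\leq s$, $\deg p_s\leq s+1$, and $p_sq_s=g_1\cdots g_s$. The quotients $f_s=p_s/q_s$ satisfy $f_0=1$ and $f_s=g_s/f_{s-1}$. We take
\[
P=\diag(\tau_jp_{d_j}),\qquad Q=\diag(q_{d_j}),\qquad F=PQ^{-1}=\diag(\tau_jf_{d_j}).
\]

First, $Q^TP$ is diagonal, and all exponents occurring in it are even. Hence $\sbr_\FF(F)\leq\sum_j\binom{n+d_j}{n}$ by Theorem \ref{thm:main}.

Second, we prove the reverse inequality. To each tuple $a=(j;i_1,\ldots,i_{d_j})$ with $1\leq j\leq k$ and $0\leq i_s\leq n$, associate the scalar and the row
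\[
\lambda_a=\tau_jt_{1i_1}\cdots t_{d_ji_{d_j}},\qquad
C_a=\frac{z_{i_1}\cdots z_{i_{d_j}}}{q_{d_j}}\,e_j^T,
\]
where $e_j$ is the $j$th standard basis column. Distinct tuples give distinct products among those of Lemma \ref{lem:independent}, so the $\lambda_a$ are linearly independent over $\FF^{(2)}$. Since $f_s=g_1\cdots g_s/q_s^2$, equation \eqref{eq:product} gives $F_{jj}=\sum_a\lambda_aC_{aj}^2$. For fixed $j$, the numerators $z_{i_1}\cdots z_{i_{d_j}}$ run through all monomials of degree at most $d_j$. The rows $C_a$ thus span a space of dimension $\sum_j\binom{n+d_j}{n}$ over $\FF$, and Proposition \ref{prop:lower} gives the desired inequality.

Third, let $\KK$ be obtained from $\FF$ by adjoining all $\sqrt{t_{si}}$. Then $g_s=\ell_s^2$, where $\ell_s=\sum_{i=0}^n\sqrt{t_{si}}\,z_i$. Define symmetric tridiagonal pencils $J_s$ of size $s+1$ by
\[
J_0=[1],\qquad J_s=\begin{bmatrix}0&\ell_se_1^T\\\ell_se_1&J_{s-1}\end{bmatrix}.
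\]
Clearly $J_0$ realizes $f_0$. If $J_{s-1}$ realizes $f_{s-1}\neq0$, then $J_{s-1}$ is invertible and $(J_{s-1}^{-1})_{11}=1/f_{s-1}$. Hence $J_s/J_{s-1}=\ell_s^2/f_{s-1}=f_s$. So $J_s$ is an SBR of $f_s$ over $\KK(z)$ for every $s$. After a simultaneous permutation of rows and columns, the direct sum of the $\tau_jJ_{d_j}$ is an SBR of $F$ of size $\sum_j(d_j+1)$.\qed

\section{Proof of Theorem \ref{thm:descent}}\label{sec:descent}
(i): Let $A$ be an SBR of $F$ of size $m$ over $\KK(w)$, and put $d=m-k$. By the adjugate formula, $\widetilde q=\det A_{22}$ and $\widetilde P=\widetilde qF$ are polynomial in $w$, of degrees at most $d$ and $d+1$. Regard them as polynomials in $z$ with coefficients in $\KK[z_{n+1},\ldots,z_{n'}]$. Choose an $\FF$-linear map from this ring to $\FF$ that does not vanish on all coefficients of $\widetilde q$. Applied coefficientwise, it gives an $\FF[z]$-linear map $\varphi:\KK[w]\to\FF[z]$ that does not increase degrees.

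Put $q=\varphi(\widetilde q)\neq0$ and $P=\varphi(\widetilde P)$. Let $h\in\FF[z]$ be a common denominator of the entries of $F$. Applying $\varphi$ to $\widetilde q\,(hF)=h\widetilde P$ gives $F=P(qI_k)^{-1}$, with $\deg q\leq d$ and $\deg P\leq d+1$. By Theorem \ref{thm:main} over $\KK(w)$, this fraction satisfies condition (c). That condition involves only the matrix $qP$, and it reads the same over $\FF[z]$ as over $\KK[w]$. Theorem \ref{thm:main} over $\FF(z)$ now gives $\sbr_\FF(F)\leq k\binom{n+d}{n}$.

(ii): Apply Theorem \ref{thm:sharp} with $d_1=m-k$ and $d_j=0$ for $j>1$.\qed

\section{Proof of Theorem \ref{thm:order}}\label{sec:order}
Write $\Gamma=\sqrt{kN(k+\min\{\iota,kN\})}$.

\subsection{The Upper Bound}
If $\iota\geq kN$, then $\sigma_\FF(n,k,d)\leq kN\leq\Gamma$ by Theorem \ref{thm:main}. Assume that $\iota<kN$, and let $F=P/q$ be as in the definition of $\sigma_\FF(n,k,d)$. The matrix $qP$ is symmetric of degree at most $2d+1$. We claim that
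\begin{equation}\label{eq:decomp}
qP=G+G^T+C^T\Lambda C,
\end{equation}
where $G$ and $C$ are polynomial matrices with $\deg G\leq2d+1$ and $\deg C\leq d$, and $\Lambda$ is a diagonal pencil of size at most $(n+1)\iota$.

If $\chr(\FF)\neq2$, take $G=qP/2$ and let $C$ and $\Lambda$ be empty. If $\chr(\FF)=2$, then Theorem \ref{thm:main}(c) and Lemma \ref{lem:squares} give
\[
(qP)_{jj}=\sum_{a=1}^{\iota}\sum_{i=0}^n\theta_az_iC_{(a,i),j}^2,\qquad\deg C_{(a,i),j}\leq d.
\]
Put $\Lambda=\diag(\theta_az_i)$. Then $qP-C^T\Lambda C$ is symmetric with zero diagonal, and we take $G$ to be its strictly upper triangular part. This proves the claim.

Now set
\[
R=\begin{bmatrix}q^2I_k\\G\\qC\end{bmatrix},\qquad
M=\begin{bmatrix}0&I_k&0\\I_k&0&0\\0&0&\Lambda\end{bmatrix}.
\]
By \eqref{eq:decomp}, $R^TMR=q^4F$. The matrix $R$ has $\rho\leq(n+1)(k+\iota)$ rows, and its degree is less than $D=2d+2$. Since $N\leq(d+1)^n$, we have $k+\iota\leq2kN\leq kD^n$. Thus $b=\sqrt{kD^n/(k+\iota)}$ lies between $1$ and $D^n$. By Lemma \ref{lem:shortchain} in the appendix, $R=BU$ for a constant matrix $B$ and a chain $U$ of length
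\[
\mu\leq\rho b+\frac{4kD^n}{b}+kD\leq(n+6)\sqrt{kD^n(k+\iota)}.
\]
In the last step we used $D\leq D^{n/2}$, which is where $n\geq2$ is needed.

Put $X=q^{-2}U$, and let $E$ consist of the first $k$ rows of $B$. Then $EX=I_k$ and $F=X^T(B^TMB)X$. Lemmas \ref{lem:chain} and \ref{lem:double} give $\sbr_\FF(F)\leq2\mu$. As $D^n\leq2^nn!\,N$, the upper bound holds with $C_n=2(n+6)\sqrt{2^nn!}$.

\subsection{The Lower Bound}
Put $m=\sigma_\FF(n,k,d)$, $e=\lceil d/2\rceil$, $N'=\binom{n+e}{n}$, and $r=\min\{\iota,kN'\}$. Note that $2e\leq d+1$ and $N'\geq2^{-n}N$. Any $k\times k$ polynomial matrix of degree at most $2e$ that has an SBR has one of size exactly $m$. Such a pencil $A$ is described by at most $(n+1)m^2$ coefficients. With $\psi=\det A_{22}$, the quantities $\psi$, $\psi\cdot(A/A_{22})$, and $\psi X_A$ are polynomial in these coefficients and $z$.

First, consider the symmetric matrices with entries in the $\FF$-span of the monomials $z^{2\alpha}$, $|\alpha|\leq e$. They all have SBRs by Theorem \ref{thm:main}, and they form a space of dimension $\frac12k(k+1)N'$. Lemma \ref{lem:count} in the appendix gives
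\begin{equation}\label{eq:count1}
k^2N'\leq2(n+1)m^2.
\end{equation}

Second, we claim that
\begin{equation}\label{eq:count2}
rkN'\leq2(n+1)m^2.
\end{equation}
If $\chr(\FF)\neq2$, then $r=1$ and this follows from \eqref{eq:count1}. If $\chr(\FF)=2$, choose $\lambda_1,\ldots,\lambda_r\in\FF$ linearly independent over $\FF^{(2)}$. For every $C\in\FF[z]^{r\times k}$ of degree at most $e$, the matrix $C^T\diag(\lambda_a)C$ satisfies Theorem \ref{thm:main}(b), so it has an SBR $A$ of size $m$. By Proposition \ref{prop:lower}, $C=BX_A$ with $B\in\FF^{r\times m}$. Since $r\leq kN'$, some such $C$ has $\FF$-linearly independent rows, and so $r\leq m$. The matrices $C$ form a space of dimension $rkN'$. Lemma \ref{lem:count}, with the coefficients of $A$ and $B$ as parameters, gives
\[
rkN'\leq(n+1)m^2+rm\leq(n+2)m^2,
\]
which proves \eqref{eq:count2}.

Adding \eqref{eq:count1} and \eqref{eq:count2}, we obtain $4^{-n}\Gamma^2\leq kN'(k+r)\leq4(n+1)m^2$. The lower bound therefore holds with $c_n=2^{-n-1}(n+1)^{-1/2}$.\qed

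\section{Proof of Theorem \ref{thm:symmetry}}\label{sec:symmetry}
(i): Let $A$ be a BR of $f$ of size $m=\br_\FF(f)$. The system
\begin{equation}\label{eq:usystem}
u_1=1,\qquad A\,(u_1,\ldots,u_m)^T=u_{m+1}e_1
\end{equation}
has exactly one solution $u\in\FF(z)^{m+1}$, and for this solution $u_{m+1}=f$. Choose a basis $(\theta_a)$ of $\FF$ over $\FF^{(2)}$ that contains $1$. List the $\nu=2^n\iota$ elements $\theta_az^\gamma$ of Lemma \ref{lem:squares} as $\omega_1=1,\omega_2,\ldots,\omega_\nu$. By that lemma, the substitution
\[
u_l=\sum_{c=1}^\nu\omega_c\xi_{lc}^2
\]
is a bijection between vectors $\xi\in\FF(z)^{\mu}$, where $\mu=\nu(m+1)$, and vectors $u\in\FF(z)^{m+1}$.

Each product $z_iz^\gamma$ is either a square-free monomial or $z_i^2$ times one. Hence, for $\ell\in\cL$, we can write $\ell\omega_c=\sum_b\omega_b\ell_{bc}^2$ with $\ell_{bc}\in\cL$. An equation $\sum_l\ell^{(l)}u_l=0$ with coefficients in $\cL$ is therefore equivalent to the $\nu$ equations
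\[
\sum_{l,c}\ell^{(l)}_{bc}\,\xi_{lc}=0,\qquad b=1,\ldots,\nu.
\]
Also, $u_1=1$ means that $\xi_{11}=1$ and $\xi_{1c}=0$ for $c>1$. Thus \eqref{eq:usystem} becomes a square linear system $\xi_{11}=1$, $L\xi=0$, with $L\in\cL^{(\mu-1)\times\mu}$. It has exactly one solution $\xi$, so $L$ has rank $\mu-1$.

Since $f\in\cV$, Lemma \ref{lem:squares} shows that $\xi_{m+1,c}=0$ unless $\omega_c\in\cL$. Hence $f=\xi^TM\xi$ for a diagonal pencil $M$, and Lemma \ref{lem:double} gives $\sbr_\FF(f)\leq2\mu=2^{n+1}\iota(m+1)$.

(ii): Take $g_1,\ldots,g_d$ as in Sec.\ \ref{sec:sharp}, and put $h_s=g_1\cdots g_s$ and $f=h_d\in\cV$. By \eqref{eq:product} and Proposition \ref{prop:lower}, $\sbr_\FF(f)\geq\binom{n+d}{n}$. On the other hand, $h_0=1$ and
\[
h_s=\sum_{i=0}^n(t_{si}z_i)(z_ih_{s-1}).
\]
So the polynomials $z_ih_s$, with $0\leq s<d$ and $0\leq i\leq n$, form a chain, and $f$ is a combination of them with coefficients in $\cL$. Lemma \ref{lem:chain} gives $\br_\FF(f)\leq(n+1)d$.

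(iii): Take $t_1,\ldots,t_n$ from Lemma \ref{lem:independent}, and put $h_s=\prod_{i\leq s}(1+t_iz_i^2)$ and $f=h_n$. Since $f=\sum_{\gamma\in\{0,1\}^n}t^\gamma(z^\gamma)^2$, we have $f\in\cV$, and Proposition \ref{prop:lower} gives $\sbr_\FF(f)\geq2^n$. As in (ii), the chain formed by $h_s$ and $z_{s+1}h_s$, $0\leq s<n$, gives $\br_\FF(f)\leq2n$.

The final assertion follows from (i) and (ii), because $\binom{n+d}{n}/d$ is unbounded in $d$ when $n\geq2$.\qed

\begin{remark}
If $n$ is allowed to grow, the ratio is unbounded over every field of characteristic $2$. Indeed, consider $f=\sum_{i,j=1}^l\zeta_{ij}x_i^2y_j^2$ in the $l^2+2l$ variables $\zeta_{ij},x_i,y_j$. Proposition \ref{prop:lower}, with weights $\zeta_{ij}$, gives $\sbr_\FF(f)\geq l^2$. With $h_i=\sum_j\zeta_{ij}y_j^2$, the chain formed by $1,y_j,y_j^2,h_i,x_ih_i$ gives $\br_\FF(f)\leq4l+1$. We do not know whether a superpolynomial gap occurs over a perfect field.
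\end{remark}

\section*{Appendix: Two Auxiliary Lemmas}
The first lemma adapts to rectangular matrices the use of two sets of monomials in \cite[Sec.\ 5]{BDD17}.

\begin{lemma}\label{lem:shortchain}
Let $D\geq1$ be an integer, let $R\in\FF[z]^{\rho\times k}$ have degree less than $D$, and let $b$ be a real number with $1\leq b\leq D^n$. Then all rows of $R$ occur in a chain of length at most $\rho b+4kD^n/b+kD$.
\end{lemma}
\begin{proof}
Choose $j\in\{0,\ldots,n-1\}$ with $D^j\leq b\leq D^{j+1}$, and put $c=\lfloor b/D^j\rfloor$. Then $1\leq c\leq D$ and $b/2\leq cD^j\leq b$. Inside the cube $\{0,\ldots,D-1\}^n$, define
\begin{align*}
\mathcal A&=\{\alpha:\alpha_i=0\text{ for }i\leq j,\ c\mid\alpha_{j+1}\}\cup\{se_{j+1}:0\leq s<D\},\\
\mathcal B&=\{\beta:\beta_{j+1}<c,\ \beta_i=0\text{ for }i>j+1\}.
\end{align*}
The set $\mathcal A+\mathcal B$ contains the cube, and
\[
|\mathcal B|=cD^j\leq b,\qquad
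|\mathcal A|\leq\lceil D/c\rceil D^{n-j-1}+D\leq4D^n/b+D.
\]
In either set, each nonzero element is obtained from another element of the same set by adding a unit vector. Fix one such element and call it the parent.

List the rows $z^\alpha e_l^T$, with $\alpha\in\mathcal A$ and $1\leq l\leq k$, in order of increasing degree and beginning with $I_k$. They form a chain. A given row of $R$ can be written as $\sum_{\beta\in\mathcal B}z^\beta v_\beta$, where each $v_\beta$ is an $\FF$-linear combination of the listed rows. In order of decreasing $|\beta|$, append the rows
\[
h_\beta=v_\beta+\sum_iz_ih_{\beta+e_i},
\]
where the sum runs over those $i$ for which $\beta+e_i$ lies in $\mathcal B$ and has parent $\beta$. The result is again a chain, and $h_0$ is the given row. Doing this for every row of $R$ produces a chain of length $k|\mathcal A|+\rho|\mathcal B|$.
\end{proof}

The second lemma is the usual parameter count, in a form valid over all fields.

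\begin{lemma}\label{lem:count}
Let $\mathcal S$ be a $\nu$-dimensional $\FF$-vector space of matrices over $\FF[z]$. Let $\psi(a,z)$ be a polynomial and $\Phi(a,z)$ a polynomial matrix over $\FF$, where $a=(a_1,\ldots,a_s)$. Suppose that for each $S\in\mathcal S$ there is $a\in\FF^s$ with
\begin{equation}\label{eq:incidence}
\psi(a,\cdot)\neq0,\qquad\psi(a,\cdot)S=\Phi(a,\cdot).
\end{equation}
Then $\nu\leq s$.
\end{lemma}
\begin{proof}
In \eqref{eq:incidence}, the point $a$ determines $S$. If $\FF$ is finite, this gives $|\FF|^\nu\leq|\FF|^s$. If $\FF$ is infinite, identify $\mathcal S$ with $\FF^\nu$ and extend scalars to an algebraic closure $\overline\FF$. Then \eqref{eq:incidence} defines a locally closed set $Z\subseteq\overline\FF^{\,s}\times\overline\FF^{\,\nu}$. Its first projection is injective, so $\dim Z\leq s$. The image of its second projection contains the Zariski dense set $\FF^\nu$, so $\dim Z\geq\nu$.
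\end{proof}

\begin{thebibliography}{MMMM06}

\bibitem[AJ76]{AJ76}
B. D. O. Anderson and E. I. Jury.
Generalized Bezoutian and Sylvester matrices in multivariable linear control.
\emph{IEEE Trans. Automat. Control} 21 (1976), 551--556.

\bibitem[And20]{And20}
R. Andrews.
Algebraic hardness versus randomness in low characteristic.
In \emph{35th Computational Complexity Conference}, LIPIcs 169, 2020.

\bibitem[Bes02]{Bes02}
M. F. Bessmertny{\u\i}.
On realizations of rational matrix functions of several complex variables.
In \emph{Interpolation Theory, Systems Theory and Related Topics}, Oper. Theory Adv. Appl. 134, Birkh\"auser, 2002, 157--185.

\bibitem[Bes21]{Bes21}
M. F. Bessmertny{\u\i}.
Representation of rational positive real functions of several variables by means of positive long resolvent.
arXiv preprint, 2021.

\bibitem[BDD+17]{BDD17}
A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach, and B. Plestenjak.
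Uniform determinantal representations.
\emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 415--441.

\bibitem[EOW26]{EOW26}
J. Elsinger, I. Orzel, and A. Welters.
Bessmertny{\u\i} realizations of symmetric multivariate rational matrix functions over any field.
\emph{Linear Algebra Appl.} 737 (2026), 80--118.

\bibitem[GKKP11]{GKKP11}
B. Grenet, E. L. Kaltofen, P. Koiran, and N. Portier.
Symmetric determinantal representation of formulas and weakly skew circuits.
arXiv:1007.3804v4, 2011.

\bibitem[GMT13]{GMT13}
B. Grenet, T. Monteil, and S. Thomass\'e.
Symmetric determinantal representations in characteristic 2.
\emph{Linear Algebra Appl.} 439 (2013), 1364--1381.

\bibitem[MMMM06]{MMMM06}
D. S. Mackey, N. Mackey, C. Mehl, and V. Mehrmann.
Vector spaces of linearizations for matrix polynomials.
\emph{SIAM J. Matrix Anal. Appl.} 28 (2006), 971--1004.

\bibitem[NNT17]{NNT17}
Y. Nakatsukasa, V. Noferini, and A. Townsend.
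Vector spaces of linearizations for matrix polynomials: a bivariate polynomial approach.
\emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 1--29.

\bibitem[Qua12]{Qua12}
R. Quarez.
Symmetric determinantal representation of polynomials.
\emph{Linear Algebra Appl.} 436 (2012), 3642--3660.

\bibitem[SBW26]{SBW26}
S. Sinha Babu and A. Welters.
Symmetric Bessmertny{\u\i} realizations and field extension problems in characteristic 2 -- a differential algebra approach.
arXiv:2605.04910, 2026.

\bibitem[SW21]{SW21}
A. Stefan and A. Welters.
Extension of the Bessmertny{\u\i} realization theorem for rational functions of several complex variables.
\emph{Complex Anal. Oper. Theory} 15 (2021); arXiv:2010.08088.

\end{thebibliography}
\end{document}
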